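# A Short Stability Proof for Gaussian Process-Based EIC Control of Underactuated Balance Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

*Han and Yi proposed two Gaussian process (GP)-based controllers for underactuated balance robots in external and internal convertible (EIC) form. Their main theorem gives, with a prescribed probability, a Lyapunov inequality and convergence of the error to a ball. We give one short proof for both controllers under the assumptions used in their analysis: a model residual of finite kernel norm observed in Gaussian noise, uniform bounds on the nominal inertia blocks and their inverses, affine bounds on the balance terms, and a gain condition. Two subtractions give the closed-loop dynamics, and Markov's inequality bounds the learning error. No singular value decomposition, moving coordinates, or external concentration theorem is needed. We recover the original Lyapunov inequality, with one omitted summand restored in the rate and a learning term that is no larger. An example shows that one affine bound, which the original proof uses tacitly, cannot be removed.*

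## 1 Introduction

An underactuated balance robot must track a reference with its actuated joints while the same inputs keep its unactuated joints from falling. The external and internal convertible (EIC) design of Getz [1] reconciles these tasks through the balance equilibrium manifold (BEM). When the dynamics is uncertain, Gaussian process (GP) regression supplies a learned model with error estimates. Tracking guarantees were obtained in this way for fully actuated robots in [2, 3] and for balance robots in [4].

Han and Yi [5] introduced the partial EIC (PEIC) and null-space EIC (NEIC) controllers and stated a probabilistic stability theorem for them [5, Theorem 1]. Their proof derives the two closed loops separately. Each derivation expands the dynamics about the BEM. The NEIC derivation also passes to time-varying coordinates given by a singular value decomposition (SVD) and then transforms back. As in [2], the learning error is bounded by the martingale concentration theorem of Srinivas et al. [6, Theorem 6].

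This paper shortens the proof by two observations. First, each controller solves the unactuated equation of the learned model exactly. Subtracting that equation from the true one gives the error dynamics, regardless of how the solution was selected. Second, the theorem uses the GP variance only through its maximum. A bound on the kernel norm of the learning error therefore suffices, and this follows from completing a square and applying Markov's inequality.

The main contribution is the resulting self-contained proof, under the assumptions $\mathcal A_1$–$\mathcal A_4$ collected below from the analysis in [5]. It uses none of the lemmas of [5]. Its individual tools are known. The subtraction is the usual computation of partial feedback linearization [7]. The likelihood-ratio argument is the method of mixtures [8], developed for linear and kernel regression in [9, 10, 11], and our version is closest to [12, 13]. The last step is the standard Lyapunov perturbation estimate [14, Chapter 9], which [5] also uses.

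Section 2 gives the dynamics and the problem statement. Section 3 bounds the GP error, and Section 4 writes both controllers in one form. Section 5 presents the stability theorem and compares it with [5], and Section 6 concludes. The three proofs are in Appendices A.1–A.3.

## 2 Robot Dynamics and Problem Statement

Let $q=[q_a;q_u]$ consist of actuated coordinates $q_a\in\mathbb R^n$ and unactuated coordinates $q_u\in\mathbb R^m$, with $n\ge m$. Semicolons denote stacking, and unmarked norms are Euclidean or spectral. The robot dynamics is

$$
D(q)\ddot q+H(q,\dot q)=[u;0]. \tag{1}
$$

Subscripts $a$ and $u$ mark the actuated and unactuated blocks.

The reference for $q_a$ is a given trajectory $q_a^d$. The reference for $q_u$ is the BEM $q_u^e$. It solves the unactuated rows of (1) with $\dot q_u=\ddot q_u=0$ and with $\ddot q_a$ replaced by the tracking command. The errors are

$$
e_a=q_a-q_a^d,\qquad e_u=q_u-q_u^e,\qquad e_q=[e_a;e_u],\qquad e=[e_q;\dot e_q].
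$$

*Problem Statement*: Under the assumptions used in [5], prove by one argument that, with a prescribed probability, both controllers satisfy a Lyapunov inequality and drive $e$ exponentially to a ball whose radius is proportional to the perturbation bounds.

## 3 GP-Based Robot Dynamics Model

### 3.1 Nominal and Learned Models

The nominal model $(\bar D,\bar H)$ in [5] satisfies three conditions.

- $\mathcal C_1$: $\bar D$ is symmetric positive definite, and $\bar D$ and $\bar H$ are bounded.
- $\mathcal C_2$: $\bar D_{aa}$, $\bar D_{uu}$, and $\bar D_{ua}$ have full rank.
- $\mathcal C_3$: $\ker\bar D_{ua}$ is not constant.

Our proof uses neither $\mathcal C_3$ nor the bound on $\bar H$.

Put $x=(q,\dot q,\ddot q)$. The model residual is $f(x)=(D-\bar D)\ddot q+H-\bar H$. Given an estimate $\mu$ of $f$, set $H^{gp}=\bar H+\mu$ and $\Delta=\mu-f$. Then (1) is equivalent to

$$
\bar D_{aa}\ddot q_a+\bar D_{au}\ddot q_u+H_a^{gp}=u+\Delta_a, \tag{2a}
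$$

$$
\bar D_{ua}\ddot q_a+\bar D_{uu}\ddot q_u+H_u^{gp}=\Delta_u. \tag{2b}
$$

### 3.2 Prediction Error

Let $\mathcal X$ be the domain of the GP model, which may be the whole space. Each component $f_i$ is learned with a fixed positive semidefinite kernel $k_i$ satisfying $k_i(x,x)=\sigma_{fi}^2$, such as the squared exponential kernel of [5]. We write $\|\cdot\|_{k_i}$ for the norm of its reproducing kernel Hilbert space on $\mathcal X$.

- $\mathcal A_1$: Each $\|f_i\|_{k_i}$ is finite. The training labels are $y_{il}=f_i(x_l)+w_{il}$ at inputs $x_1,\dots,x_N\in\mathcal X$, $N\ge1$. Given $x_1,\dots,x_l$ and the labels at earlier inputs, $w_{il}$ has distribution $\mathcal N(0,\vartheta_i^2)$ with $\vartheta_i>0$.

This covers prescribed inputs as well as inputs collected under feedback. The noises in different components may be dependent.

With $K_i=(k_i(x_l,x_{l'}))_{l,l'}$, the GP mean is

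$$
\mu_i=\sum_{l=1}^N b_{il}\,k_i(\cdot,x_l),\qquad b_i=(K_i+\vartheta_i^2I)^{-1}y_i.
$$

For $j=a,u$, we write $i\in j$ when component $i$ belongs to block $j$. Conditioning does not increase a Gaussian variance, so the diagonal matrix $\Sigma_j(x)$ of predictive variances satisfies

$$
\|\Sigma_j(x)\|\le(\sigma_j^{\max})^2:=\max_{i\in j}(\sigma_{fi}^2+\vartheta_i^2).
$$

Fix $0<\eta<1$ and define

$$
\varsigma_i=\tfrac12\ln\det(I+\vartheta_i^{-2}K_i),\qquad
\beta_j^2=\sum_{i\in j}\sigma_{fi}^2\Big(\|f_i\|_{k_i}^2+2\varsigma_i+2\ln\frac{2}{1-\eta}\Big). \tag{3}
$$

The next lemma is the only probabilistic step. It is proved in Appendix A.1.

**Lemma 1.** *Under $\mathcal A_1$, with probability at least $\eta$,*

$$
\|\Delta_a(x)\|\le\beta_a\quad\text{and}\quad\|\Delta_u(x)\|\le\beta_u\qquad\text{for all }x\in\mathcal X. \tag{4}
$$

## 4 GP-Enhanced EIC-Based Control

### 4.1 Auxiliary Control

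Let $\hat q_u^e$ be the BEM estimated from the learned model, and let $\hat e_u=q_u-\hat q_u^e$. The tracking and balance commands are

$$
\hat v^{\rm ext}=\ddot q_a^d-\hat k_{p1}e_a-\hat k_{d1}\dot e_a,\qquad
\hat v_u^{\rm int}=\ddot{\hat q}{}_u^e-\hat k_{p2}\hat e_u-\hat k_{d2}\dot{\hat e}_u.
$$

Their gains are

$$
\begin{aligned}
\hat k_{p1}&=k_{p1}+k_{n1}\Sigma_a,&\qquad \hat k_{d1}&=k_{d1}+k_{n2}\Sigma_a,\\
\hat k_{p2}&=k_{p2}+k_{n3}\Sigma_u,&\qquad \hat k_{d2}&=k_{d2}+k_{n4}\Sigma_u,
\end{aligned}
$$

where $k_{p1},k_{p2},k_{d1},k_{d2}$ are constant positive diagonal matrices and $k_{n1},\dots,k_{n4}\ge0$.

The true BEM would give the command $v_u^{\rm int}=\ddot q_u^e-\hat k_{p2}e_u-\hat k_{d2}\dot e_u$. We write $\Delta v_u^{\rm int}=\hat v_u^{\rm int}-v_u^{\rm int}$.

### 4.2 PEIC- and NEIC-Based Control

Both controllers of [5] have the form

$$
u=Mv+(\bar D_{aa}-M)\ddot q_a+\bar D_{au}\ddot q_u+H_a^{gp}. \tag{5}
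$$

They differ in the matrix $M$ and in the commanded acceleration $v$, which is built from a right inverse $R$ of $\bar D_{ua}$.

*PEIC-based control.* Split $q_a=[q_{aa};q_{au}]$ with $q_{au}\in\mathbb R^m$. Accordingly, write $\hat v^{\rm ext}=[\hat v_a^{\rm ext};\hat v_u^{\rm ext}]$ and $\bar D_{ua}=[\bar D_{ua}^a\ \ \bar D_{ua}^u]$. The design requires $\bar D_{ua}^u$ to be invertible. Here $M$ is the block-diagonal part of $\bar D_{aa}$, $R=[0;(\bar D_{ua}^u)^{-1}]$, and

$$
v=[\hat v_a^{\rm ext};\hat v^{\rm int}],\qquad
\hat v^{\rm int}=-(\bar D_{ua}^u)^{-1}\big(\bar D_{ua}^a\ddot q_{aa}+H_u^{gp}+\bar D_{uu}\hat v_u^{\rm int}\big). \tag{6}
$$

The regrouped PEIC equations in [5] list the term $\bar D_{au}^u\ddot q_u$ twice. We count it once, as the model requires.

*NEIC-based control.* Here $M=\bar D_{aa}$, $R$ is the Moore–Penrose inverse of $\bar D_{ua}$, and

$$
v=-R\big(H_u^{gp}+\bar D_{uu}\hat v_u^{\rm int}\big)+\tilde v_{an},\qquad \tilde v_{an}\in\ker\bar D_{ua}. \tag{7}
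$$

The choice in [5] is $\tilde v_{an}=\alpha(I-R\bar D_{ua})\hat v^{\rm ext}$, and the stability proof there takes $\alpha=1$. We allow any $\tilde v_{an}$ in the kernel.

For either controller, define the balance residual $o$ by

$$
v=\hat v^{\rm ext}+o-R\bar D_{uu}\hat v_u^{\rm int}. \tag{8}
$$

Explicitly,

$$
o=\begin{cases}
-R\big(\bar D_{ua}[\ddot q_{aa};\hat v_u^{\rm ext}]+H_u^{gp}\big)&\text{for PEIC},\\[2pt]
-R\big(\bar D_{ua}\hat v^{\rm ext}+H_u^{gp}\big)&\text{for NEIC with }\alpha=1.
\end{cases} \tag{9}
$$

Thus $o$ measures how far the current state is from satisfying the BEM equation. In the two cases, $\|o\|$ equals the norm of the remainder called $o_1$ or $o_2$ in [5].

## 5 Control Stability Analysis

### 5.1 Closed-Loop Dynamics Under Both Controllers

A *motion* is a solution of (1) and (5) on $[0,T)$, $T\le\infty$, for which $x(t)\in\mathcal X$ and $q,q_a^d,q_u^e,\hat q_u^e$ are twice continuously differentiable. As in [5], we estimate motions and do not study their existence. The following bounds are assumed along the motion.

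- $\mathcal A_2$: For positive constants $d_{a1},d_{u1},d_{u2},\sigma_1,\sigma_m$,
$$
\bar D_{aa}\succeq d_{a1}I,\qquad d_{u1}I\preceq\bar D_{uu}\preceq d_{u2}I,\qquad \|\bar D_{ua}\|\le\sigma_m,\qquad \|R\|\le1/\sigma_1.
$$
- $\mathcal A_3$: For nonnegative constants $c_1,\dots,c_6$,
$$
\|o\|\le c_1\|e\|+c_2,\qquad \|\Delta v_u^{\rm int}\|\le c_3\|e\|+c_4,\qquad \|\hat v_u^{\rm int}\|\le c_5\|e\|+c_6.
$$

The constants may differ between the controllers. Set

$$
d_1=c_2+c_4+\frac{d_{u2}}{\sigma_1}c_6,\qquad
d_2=c_1+c_3+\frac{d_{u2}}{\sigma_1}c_5,\qquad
\omega=\frac{d_{u1}+\sigma_m}{d_{u1}d_{a1}}\beta_a+\frac{\beta_u}{d_{u1}}. \tag{10}
$$

With $\hat k_p=\operatorname{diag}(\hat k_{p1},\hat k_{p2})$ and $\hat k_d=\operatorname{diag}(\hat k_{d1},\hat k_{d2})$, the definitions of $\hat v^{\rm ext}$ and $v_u^{\rm int}$ give the identity

$$
\dot e=Ae+\begin{bmatrix}0\\O\end{bmatrix},\qquad
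A=\begin{bmatrix}0&I\\-\hat k_p&-\hat k_d\end{bmatrix},\qquad
O=\begin{bmatrix}\ddot q_a-\hat v^{\rm ext}\\ \ddot q_u-v_u^{\rm int}\end{bmatrix}. \tag{11}
$$

The following lemma replaces both closed-loop derivations of [5]. It is proved in Appendix A.2.

**Lemma 2.** *If (4) holds, every motion under either controller that satisfies $\mathcal A_2$ and $\mathcal A_3$ has $\|O\|\le d_2\|e\|+d_1+\omega$.*

### 5.2 Stability Results

Let $A_0$ be $A$ with all $k_{ni}=0$. It is Hurwitz because its characteristic polynomial is a product of quadratics with positive coefficients. For any symmetric $Q\succ0$, let $P\succ0$ solve $A_0^TP+PA_0=-Q$. Define

$$
V=e^TPe,\qquad p=\lambda_{\max}(P),\qquad Q_\Sigma=(A-A_0)^TP+P(A-A_0).
$$

Let $\lambda_\Sigma$ be a constant upper bound for $\lambda_{\max}(Q_\Sigma)$ along the motion. The gain condition is

- $\mathcal A_4$: $\quad\gamma:=\big(\lambda_{\min}(Q)-\lambda_\Sigma-2d_2p\big)/p>0$.

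Since $\|Q_\Sigma\|\le2p\|A-A_0\|$, one admissible choice is

$$
\lambda_\Sigma=2p\big[(k_{n1}+k_{n2})(\sigma_a^{\max})^2+(k_{n3}+k_{n4})(\sigma_u^{\max})^2\big].
$$

Hence, for a given $d_2<\lambda_{\min}(Q)/(2p)$, the condition holds for all sufficiently small $k_{ni}$. The main result is proved in Appendix A.3.

**Theorem 1.** *Consider the robot (1) with a GP-based model satisfying $\mathcal C_1$, $\mathcal C_2$, and $\mathcal A_1$, and let $0<\eta<1$. With probability at least $\eta$ over the training data, every motion under the PEIC- or NEIC-based control that satisfies $\mathcal A_2$–$\mathcal A_4$ obeys, for all $t\in[0,T)$,*

$$
\dot V\le-\gamma V+\rho+\varpi,\qquad \rho=2pd_1\|e\|,\quad \varpi=2p\omega\|e\|, \tag{12}
$$

*and*

$$
\|e(t)\|\le\sqrt{\frac{p}{\lambda_{\min}(P)}}\,\Big(\|e(0)\|\exp(-\gamma t/2)+r\Big),\qquad r=\frac{2(d_1+\omega)}{\gamma}. \tag{13}
$$

*In particular, if $T=\infty$, the error converges exponentially to the ball of radius $r\sqrt{p/\lambda_{\min}(P)}$ about the origin.*

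### 5.3 Discussion

Taking $\eta=\eta_a\eta_u$ and applying Theorem 1 to each controller gives both assertions of [5, Theorem 1], for the same Lyapunov function. A single event serves for all times and both controllers.

*Assumptions.* The statement in [5] lists only $\mathcal C_1$–$\mathcal C_3$. Its other hypotheses appear in the surrounding analysis.

- The Gaussian noise and finite kernel norms of $\mathcal A_1$ are in its Section 3.1. The theorem of [6] invoked there also requires a fixed kernel.
- The constants of $\mathcal A_2$ are in its Section 5.1. We state the bounds in the form in which they are used there, namely to control the inverse matrices as well.
- The first two bounds of $\mathcal A_3$ are displayed in its Section 5.1. The third is used there without being displayed: the term $(d_{u2}/\sigma_1)\|\hat v_u^{\rm int}\|$ is replaced by $(d_{u2}/\sigma_1)(c_3\|e\|+c_4)$. Appendix B shows that the error can be unbounded without this bound.
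- The gain condition is imposed at the end of its Appendix A.4.

These assumptions are restrictive, and we do not verify them for a particular platform.

*Constants.* The formulas for $\gamma$, $\rho$, and $\varpi$ are those of [5]. With $(c_5,c_6)=(c_3,c_4)$, our $d_1$ is the printed one. Our $d_2$ has the additional summand $c_3$. This summand comes from $\|\Delta v_u^{\rm int}\|$, which is present in the block estimates of [5], and it is omitted there when those estimates are added. Appendix A.4 checks that $\omega$ is at most the learning term of [5] for either controller.

The proof in [5] also mentions a nominal radius $2d_1/\gamma$. That value is not part of its theorem, and we do not claim it. The radius in (13) includes the learning error and the factor needed to enclose a level set of $V$ in a ball.

*Steps removed.* Working in the original coordinates avoids differentiating the SVD frame, whose derivatives are neglected in [5]. Lemma 1 treats Gaussian noise directly, whereas the theorem of [6] assumes bounded noise. It also reaches the probability $\eta_a\eta_u$ without assuming that the two subsystems have independent errors.

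## 6 Conclusion

Under $\mathcal A_1$–$\mathcal A_4$, the stability theorem for PEIC- and NEIC-based control follows from Markov's inequality, two subtractions, and one scalar differential inequality. A common proof is possible because both controllers solve the same balance equation. Deriving $\mathcal A_3$ and $\mathcal A_4$ from the parameters of a given robot remains a separate problem.

## Appendices

## A Proofs

### A.1 Proof of Lemma 1

Fix a component and drop its index. Put $G=K+\vartheta^2I$, so that $b=G^{-1}y$. The reproducing property gives $\langle f,\mu\rangle_k=b^T(y-w)$ and $\|\mu\|_k^2=b^TKb=b^Ty-\vartheta^2\|b\|^2$. Therefore

$$
\begin{aligned}
\|\mu-f\|_k^2&=\|f\|_k^2-y^TG^{-1}y+2b^Tw-\vartheta^2\|b\|^2\\
&\le\|f\|_k^2-y^TG^{-1}y+\vartheta^{-2}\|w\|^2
=\|f\|_k^2+2\varsigma+2\ln L,
\end{aligned}
$$

where $L$ is the $\mathcal N(0,G)$ density at $y$ divided by the $\mathcal N(0,\vartheta^2I)$ density at $w$.

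This ratio has mean one. Indeed, $L=\prod_l\pi_l(y_l)/\phi(w_l)$, where $\phi$ is the noise density and $\pi_l$ is the conditional density of the $l$th coordinate of $\mathcal N(0,G)$ given the preceding ones. The function $\pi_l$ depends only on $x_1,\dots,x_l$ and $y_1,\dots,y_{l-1}$. Given these, the $l$th factor has mean $\int\pi_l=1$.

Restore the indices. For $j=a,u$, let $\bar L_j$ be the average of the $L_i$, $i\in j$, with weights proportional to $\sigma_{fi}^2$ (equal weights if these all vanish). Cauchy–Schwarz gives $|\Delta_i(x)|^2\le\sigma_{fi}^2\|\mu_i-f_i\|_{k_i}^2$. Summing and using concavity of the logarithm, we obtain

$$
\|\Delta_j(x)\|^2\le\sum_{i\in j}\sigma_{fi}^2\big(\|f_i\|_{k_i}^2+2\varsigma_i+2\ln\bar L_j\big)\qquad\text{for all }x\in\mathcal X.
$$

The positive variable $\bar L_a+\bar L_u$ has mean $2$. By Markov's inequality, it is at most $2/(1-\eta)$ with probability at least $\eta$, and then (4) holds. ∎

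### A.2 Proof of Lemma 2

Substituting (5) into (2a) leaves $M(\ddot q_a-v)=\Delta_a$. Both $\bar D_{aa}$ and its block-diagonal part are $\succeq d_{a1}I$, so

$$
\|\ddot q_a-v\|\le\beta_a/d_{a1}. \tag{14}
$$

Put $z=[\ddot q_{aa};\hat v^{\rm int}]$ for PEIC and $z=v$ for NEIC. By (6) or (7),

$$
\bar D_{ua}z+\bar D_{uu}\hat v_u^{\rm int}+H_u^{gp}=0.
$$

Subtracting this from (2b) gives

$$
\bar D_{uu}(\ddot q_u-\hat v_u^{\rm int})=\Delta_u-\bar D_{ua}(\ddot q_a-z).
$$

Each entry of $\ddot q_a-z$ is either zero or the corresponding entry of $\ddot q_a-v$. Hence

$$
\|\ddot q_u-\hat v_u^{\rm int}\|\le(\beta_u+\sigma_m\beta_a/d_{a1})/d_{u1}. \tag{15}
$$

Finally, by (8) and (11),

$$
O=\begin{bmatrix}\ddot q_a-v\\ \ddot q_u-\hat v_u^{\rm int}\end{bmatrix}
+\begin{bmatrix}o-R\bar D_{uu}\hat v_u^{\rm int}\\ \Delta v_u^{\rm int}\end{bmatrix}.
$$

The first vector has norm at most $\omega$ by (14) and (15). The second has norm at most $d_2\|e\|+d_1$ by $\mathcal A_2$ and $\mathcal A_3$. ∎

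### A.3 Proof of Theorem 1

Work on the event (4), which has probability at least $\eta$. By (11) and Lemma 2,

$$
\dot V=-e^T(Q-Q_\Sigma)e+2e^TP[0;O]
\le-\gamma p\|e\|^2+2p(d_1+\omega)\|e\|. \tag{16}
$$

Since $V\le p\|e\|^2$ and $\gamma>0$, this proves (12).

Let $W=\sqrt{V/p}$, so that $W\le\|e\|$. Whenever $W>r$, (16) gives

$$
2W\dot W\le-\gamma\|e\|(\|e\|-r)\le-\gamma W(W-r).
$$

Thus the continuous function $(W-r)\exp(\gamma t/2)$ is nonincreasing on every interval where it is positive. It therefore never exceeds $\max\{W(0)-r,0\}\le\|e(0)\|$. Combining this with $\|e\|\le W\sqrt{p/\lambda_{\min}(P)}$ proves (13). ∎

### A.4 Comparison of the Learning Terms

This computation is used only in Section 5.3. Let $\eta=\eta_a\eta_u$ with $0<\eta_a,\eta_u<1$, and put $n_a=n$ and $n_u=m$. The vectors $\kappa_j$ of [5] have entries given by

$$
\kappa_{ji}^2=2\|f_i\|_{k_i}^2+300\,\bar\varsigma_i\,\ell_j^3,\qquad
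\ell_j=\ln\frac{N+1}{1-\eta_j^{1/n_j}}.
$$

Here $\bar\varsigma_i\ge\varsigma_i$ is the maximal information gain. We read its abbreviated formula in [5] as the log-determinant defined in [2, 6]. The PEIC and NEIC learning terms of [5] are

$$
\omega_1=\frac{d_{u1}+\sigma_m}{d_{u1}d_{a1}}\sigma_a^{\max}\|\kappa_a\|+\frac{\sigma_u^{\max}\|\kappa_u\|}{d_{u1}},\qquad
\omega_2=\omega_1+\frac{\sigma_u^{\max}\|\kappa_u\|}{\sigma_1}.
$$

Because $\eta\le\eta_j^{1/n_j}$, we have $\ell_j\ge\ln\frac{2}{1-\eta}\ge\ln2$. Because $\lambda_{\max}(K_i)\ge\sigma_{fi}^2$, we also have, for $i\in j$,

$$
2\varsigma_i\ge\ln\Big(1+\frac{\sigma_{fi}^2}{\vartheta_i^2}\Big)\ge\frac{\sigma_{fi}^2}{\sigma_{fi}^2+\vartheta_i^2}\ge\frac{\sigma_{fi}^2}{(\sigma_j^{\max})^2}.
$$

Insert these into (3) and use $2+4\ell\le300\ell^3$ for $\ell\ge\ln2$:

$$
\beta_j^2\le(\sigma_j^{\max})^2\sum_{i\in j}\big(\|f_i\|_{k_i}^2+(2+4\ell_j)\varsigma_i\big)\le(\sigma_j^{\max})^2\|\kappa_j\|^2.
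$$

By (10), $\omega\le\omega_1\le\omega_2$.

## B An Example Without the Bound on the Balance Command

We show that the third bound in $\mathcal A_3$ cannot be deleted. Take $n=2$, $m=1$, $q_u=q_3$, and

$$
g=[\cos q_1;1;1],\qquad D=\operatorname{diag}(1,1,0)+gg^T,\qquad H=-\dot q_1^2\sin q_1\,g-[0;0;\sin q_3].
$$

This is the mechanical system with inertia $D$ and potential energy $\cos q_3$. It has $D_{ua}=[\cos q_1\ \ 1]$ and $D_{uu}=1$.

Let $\bar D=D$, and let $\bar H$ be $H$ with $\dot q_1^2$ replaced by $\min\{\dot q_1^2,1\}$. The nominal model is exact on $\mathcal X=\{|\dot q_1|\le1\}$. Take zero kernels, so that $\mu=\Delta=0$, and take all $k_{ni}=0$. Then $\mathcal C_1$–$\mathcal C_3$, $\mathcal A_1$, and $\mathcal A_2$ hold. Use either PEIC, or NEIC with $\alpha=1$.

Choose $q_1=t$ and $q_3=\sin(t^2)$, and integrate $\ddot q_2=\sin t+\sin q_3-\ddot q_3$. The unactuated row of (1) then holds. Let $e_a$ solve

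$$
\ddot e_a+k_{d1}\dot e_a+k_{p1}e_a=-R\ddot q_3, \tag{17}
$$

and take $q_a^d=q_a-e_a$ as the reference. Then $\hat v^{\rm ext}=\ddot q_a+R\ddot q_3$, so $D_{ua}\hat v^{\rm ext}+H_u=0$. For PEIC we also have $\hat v_a^{\rm ext}=\ddot q_{aa}$.

Since $H_u$ does not involve $\dot q_3$, the upright BEM is $q_u^e=\hat q_u^e=q_3$. Hence $\Delta v_u^{\rm int}=0$ and $\hat v_u^{\rm int}=\ddot q_3$, and (9) gives $o=0$. By (8), $v=\ddot q_a$, so the input (5) satisfies the actuated rows of (1). We have constructed a motion with $c_1=\dots=c_4=0$ and $\lambda_\Sigma=0$. Thus $\mathcal A_4$ holds once the term containing $c_5$ is deleted.

Multiplying (17) by $D_{ua}$ gives

$$
\frac{d}{dt}\big(D_{ua}\dot e_a+\dot q_3\big)=\dot D_{ua}\dot e_a-D_{ua}(k_{d1}\dot e_a+k_{p1}e_a).
$$

If $e$ were bounded, $\dot q_3=2t\cos(t^2)$ would be the sum of a Lipschitz function and a bounded function. This is impossible, because its oscillation on $[t,t+1]$ tends to infinity. Hence $e$ is unbounded.
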